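# Inertia Uncertainty Imposes an Exact Ramp Limit on Network-Independent Frequency Regulation in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed frequency controller of Yang, Liu, Tang and Hill needs exact inertias, and its authors asked whether inertia errors can be tolerated. This paper determines what such tolerance costs. Consider any smooth time-invariant controller, centralized or not, that acts with some lag, does not measure the loads, restores the tie-line schedules, and provides damping at most $B_i$ at bus $i$. Suppose it is stable for all inertia errors up to $\Delta_i$ on all lossless networks, which may contain arbitrary synchronous condensers. Let $q_i(t)$ be the linearized share of a load step at bus $i$ that its control area has picked up at time $t$, with the frequency held at its nominal value. We prove that, in every area and at every time,

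$$\sum_i B_i\,H\!\left(\frac{\Delta_i|q_i(t)|}{B_i\,t}\right)\le\sum_i B_i,\qquad H(x)=x+\Big(\frac x2-1\Big)_+^2 .$$

This region of ramp rates is exact. When the physical damping is known, a distributed controller approaches each of its points and achieves optimal dispatch in the nonlinear model. The region defines a time constant $\tau^*$, and the least worst-case integral squared tie-line error lies between $\pi^2\tau^*/24$ and $\tau^*/2$. The lower value is exact for single-machine areas. We also destabilize the controller of Yang et al. with an inertia error taken from their own case study.

**Index Terms:** Frequency regulation, load-side control, inertia uncertainty, fundamental limitations.

## I. Introduction

After a load change, a control area must return its net export to schedule. Automatic generation control (AGC) does this over minutes, and controllable loads make much faster action possible. A fast controller has to infer the load change from the swing equation. An error in the inertia then turns every rotor oscillation into an apparent load change, to which the controller responds. Since inertia is increasingly hard to know, it matters how much speed must be given up for this reason.

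Three lines of work are relevant. The first designs optimal controllers. Primal-dual schemes restore frequency and inter-area flows and tolerate inexact damping [2], [3], and extensions handle delays and load observers [4]. Power-imbalance allocation control estimates the imbalance directly [5]. Yang, Liu, Tang and Hill [1] give a fully distributed controller for the nonlinear structure-preserving model [6]. Its stability condition does not involve the network and tolerates uncertain damping, but the controller uses exact inertias. Their Remark 8 reports apparent robustness in simulation and leaves a guarantee open.

The second line studies limitations. Simpson-Porco [7] analyses those caused by the structure of slow AGC. Pates and Mallada [8] give network-independent robustness tests and apply them to AGC tuning. Peng et al. [9] derive Bode-type integrals for recovery after faults. These works do not bound the speed of general controllers in terms of inertia uncertainty.

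The third line, from motion control, is closest in method. Colgate and Hogan [10] showed that stability against all passive environments requires passivity. Bandwidth constraints involving the nominal inertia are known for particular disturbance observers [11]. Turning a frequency-wise constraint into an integral bound goes back to Bode and Fano [12]. To our knowledge, neither the rate region nor the constants below have appeared before.

The contributions are as follows.

(i) We prove a ramp limit for every smooth time-invariant controller with actuator lag and a given damping level that restores the schedules and is stable on all lossless networks with condensers (Theorem 1). It holds even if the controller is centralized and knows every bus parameter except the inertias.

(ii) For known damping, we approach the limit with a distributed controller (Theorem 2), so the rate region is exact. We also determine the least squared tie-line error within a factor $12/\pi^2<1.22$, and exactly for single-machine areas (Theorem 3).

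(iii) We show that the controller of [1] does not keep its network-independent stability under the inertia error used in [1]. This example needs no condensers.

Section II formulates the problem. Section III proves the limit and its sharpness. Section IV contains examples, and Section V concludes.

*Notations:* $1_{\mathcal A}$ is the indicator vector of a set $\mathcal A$, and $x_+=\max\{x,0\}$. The imaginary unit is $\mathrm j$, the conjugate transpose is $Y^\dagger$, and $\operatorname{He}Y=(Y+Y^\dagger)/2$. Bus parameters written without an index, such as $M,D,B$, are diagonal matrices. A tilde denotes deviation from equilibrium.

## II. Problem Formulation

The controlled buses $\mathcal N=\{1,\dots,n\}$ are generator buses ($M_i>0$) or load buses ($M_i=0$). They are partitioned into control areas. With lossless lines and fixed voltage magnitudes,

$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-D_i\omega_i+u_i-r_i-p_i,\qquad p_i=\sum_k b_{ik}\sin(\theta_i-\theta_k).\tag{1}$$

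Here $D_i>0$, $r_i$ is an unmeasured load, and $u_i$ is the controllable injection. At a load bus, $-u_i$ is the controllable load. At a generator bus, $u_i$ is the mechanical power and obeys $T_i\dot u_i=-\omega_i/R_i-u_i+P_{c_i}$, with set-point $P_{c_i}$.

A *network* is a connected graph with line coefficients $b_{ik}>0$. Its nodes are $\mathcal N$ and any finite number of synchronous condensers. A condenser obeys (1) with arbitrary $M_i,D_i>0$ and $u_i=r_i=0$. The vectors $\omega,p,u,r$ collect the entries in $\mathcal N$ only.

Each area $\mathcal A$ has a scheduled export $P_{\mathcal A}$, and the schedules sum to zero. The optimal dispatch $u^*$ solves

$$\text{minimize }\sum_iF_i(u_i)\quad\text{subject to}\quad\sum_{i\in\mathcal A}(u_i-r_i)=P_{\mathcal A}\ \text{ for every area }\mathcal A.\tag{2}$$

*Assumption 1:* Each $F_i$ is $C^2$, with $0<\ell_1\le F_i''\le\ell_2$.

Thus $u^*$ is unique, and $F_i'(u_i^*)$ is constant on each area. Put $p^*=u^*-r$ on $\mathcal N$ and $p^*_i=0$ at condensers. A network is *feasible* if it carries $p^*$ at angles $\theta^*$ with $|\theta_i^*-\theta_k^*|<\pi/2$ on every line.

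*Assumption 2:* $M_i=\hat M_i+\delta_i$ with known $\hat M_i$ and an unknown constant $|\delta_i|\le\Delta_i$. At generator buses $\Delta_i<\hat M_i$, and at load buses $\hat M_i=\Delta_i=0$.

A *controller*, with the governors included in its state, is a finite-dimensional $C^1$ system

$$\dot x=f(x,\omega,p),\qquad u=h(x),\qquad f(x^*,0,p^*)=0,\quad h(x^*)=u^*.\tag{3}$$

Neither $f,h$ nor $x^*$ depends on $\delta$ or on the network. There is no restriction on communication or order. The form $u=h(x)$ says that the actuators have some lag, however short. The controller of [1] has this form.

Linearizing (3) gives $\tilde u=K_\omega(s)\omega+K_p(s)\tilde p$ with strictly proper $K_\omega,K_p$. Combining this with (1) gives

$$-\tilde p=S(s)\tilde r+Y_\delta(s)\omega,\qquad S=(I-K_p)^{-1},$$

$$Y_\delta=S\,(Ms+D-K_\omega)=Y_0+s\,S\operatorname{diag}(\delta).\tag{4}$$

So the matrix $S$ that describes load rejection also describes the effect of inertia errors.

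To measure speed, hold $\omega=0$ and apply a unit load step at a bus $i\in\mathcal A$. The export of $\mathcal A$ then falls short of its schedule by $e_i(t)$, and the area has picked up the share $q_i(t)=1-e_i(t)$. The Laplace transform of $e_i$ is

$$\hat e_i(s)=1_{\mathcal A}^TS(s)1_{\{i\}}/s .$$

Since $S(\infty)=I$, we have $e_i(0)=1$. This test describes an area inside a much larger grid. Indeed, join all buses to one condenser and let its inertia and the line coefficients grow. The closed-loop transfer matrix from $\tilde r$ to $-\tilde p$ then tends pointwise to $S$.

Fix numbers $B_i\ge D_i$. A controller is *admissible* if it meets three requirements.

- **(R1) Stability.** For every feasible network and every $\delta$ in Assumption 2, the linearized closed loop has no eigenvalue with positive real part.
- **(R2) Restoration.** $e_i(t)\to0$ for every $i$.
- **(R3) Damping level.** $\operatorname{He}Y_0(\mathrm j\nu)\preceq B$ at all $\nu>0$ where $Y_0$ is finite.

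*Remark 1:* Requirement (R3) only records how much damping is provided at nominal inertia. It holds for some $B$ whenever $Y_0$ has no imaginary poles. A generator with droop alone has $\operatorname{Re}Y_0=D_i+R_i^{-1}/(1+T_i^2\nu^2)$. One can then take $B_i=D_i+R_i^{-1}$, its frequency response characteristic.

*Remark 2:* As in [4], model (1) allows a load or infeed change at a generator bus. This term is omitted in [1], and it is essential here: the limit concerns disturbances at buses with uncertain inertia. Condensers are also absent from [1]. They fit its energy-function argument, where they only add kinetic energy and damping.

The first lemma adapts the principle of [10] to environments built only from lines and machines.

**Lemma 1:** Under (R1), $\operatorname{Re}\,v^TY_\delta(\mathrm j\nu)v\ge0$ for every $\delta$ in Assumption 2, every $v\in\mathbb R^n$, and every $\nu>0$ where $Y_\delta$ is finite.

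*Proof:* Suppose the inequality fails. By continuity, we may assume that all $v_i\ne0$ and that $\mathrm j\nu$ is neither a pole of $S$ nor an eigenvalue of $\partial f/\partial x$. For $s$ near $\mathrm j\nu$, put $p(s)=-sY_\delta(s)v$. By (4), the angles $ve^{st}$ and injections $p(s)e^{st}$ extend to a solution of the linearized bus and controller equations. Moreover,

$$\operatorname{Im}\,v^Tp(\mathrm j\nu)=-\nu\operatorname{Re}\,v^TY_\delta(\mathrm j\nu)v>0.$$

We build a network that accepts these injections at some $s$ with $\operatorname{Re}s>0$. Its lines are first specified by their linearized stiffnesses $w$.

*Step 1: lines.* Join each bus $i$ to a new node $i'$ with stiffness $w_0$. Give $i'$ the angle phasor $\vartheta_{i'}=v_i-p_i(s)/w_0$, so that the line carries $p_i(s)$. Take $w_0$ large enough that $\vartheta_{i'}\neq0$ at $s=\mathrm j\nu$. Add three hub nodes whose phasors are the cube roots of unity.

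On the $n+3$ new nodes, draw an arc $k\to l$ when $g_{kl}=\operatorname{Im}(\vartheta_k\bar\vartheta_l)$ is positive at $s=\mathrm j\nu$. The hubs form a directed cycle. For each $i'$, the three numbers $g_{i'l}$ with $l$ a hub sum to zero and are not all zero. Hence the digraph is strongly connected.

Put a line of stiffness $w_{kl}=w_{lk}>0$ on each arc, and define $Z_k(s)$ by

$$Z_k\vartheta_k=\iota_k-\sum_lw_{kl}(\vartheta_k-\vartheta_l),$$

where $\iota_{i'}=p_i(s)$ and $\iota_k=0$ at hubs. At $s=\mathrm j\nu$,

$$|\vartheta_k|^2\operatorname{Im}Z_k=\operatorname{Im}(\bar\vartheta_k\iota_k)-\sum_lw_{kl}g_{kl}.\tag{5}$$

The first terms on the right sum over $k$ to $\operatorname{Im}v^Tp>0$. The second term is the net outflow at $k$ of the arc flow $w_{kl}g_{kl}$. In a strongly connected digraph, every zero-sum vector is the net outflow of a flow that is positive on all arcs: route it along directed paths and add a positive circulation. So we can choose the $w_{kl}$ to make (5) positive at every node.

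*Step 2: machines.* Keep the stiffnesses and move $s$ slightly into the open first quadrant. By continuity, $0<\arg Z_k(s)<2\arg s$ for all $k$. The set $\Sigma=\{ms^2+ds:m,d>0\}$ is the open sector between the arguments $\arg s$ and $2\arg s$. Hence $Z_k-w_k\in\Sigma$ for some $w_k>0$.

Attach to $k$, with stiffness $w_k$, a pendant condenser of inertia $m'$ and damping $1$. It draws the power $Z_k'\vartheta_k$, where

$$Z'_k=\frac{w_k(m's^2+s)}{w_k+m's^2+s}\to w_k\quad\text{as }m'\to\infty .$$

For large $m'$, therefore, $Z_k-Z_k'=M_ks^2+D_ks$ with $M_k,D_k>0$. Make node $k$ a condenser with these parameters. All linearized equations now hold, so $s$ is an eigenvalue.

*Step 3: feasibility.* Minimize $-\sum_{\text{lines}}w_{kl}\ln\cos(\theta_k-\theta_l)-\sum_kp_k^*\theta_k$ over zero-sum $\theta$ whose line differences lie in $(-\pi/2,\pi/2)$. The domain is bounded and the function tends to infinity at its boundary, so a minimizer $\theta^*$ exists. Since $p^*$ sums to zero, $\sum_lw_{kl}\tan(\theta_k^*-\theta_l^*)=p_k^*$ at every node. The coefficients $b_{kl}=w_{kl}/\cos(\theta_k^*-\theta_l^*)$ give a feasible network with the required stiffnesses. This contradicts (R1). ∎

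## III. The Ramp Limit and Its Attainment

### A. Ramp Limit

For $x\ge0$, let $H(x)=x$ if $x\le2$ and $H(x)=1+x^2/4$ if $x\ge2$. Define the *rate region* of an area by

$$\mathcal R_{\mathcal A}=\Big\{\beta\in[0,\infty)^{\mathcal A}:\ \sum_{i\in\mathcal A}B_iH(\Delta_i\beta_i/B_i)\le\sum_{i\in\mathcal A}B_i\Big\}.\tag{6}$$

We have $H(x)-1=\max_{c\ge1}(cx-c^2)$, attained at $c=\max\{1,x/2\}$. Hence a nonnegative $\beta$ lies in $\mathcal R_{\mathcal A}$ if and only if

$$\sum_{i\in\mathcal A}c_i\Delta_i\beta_i\le\sum_{i\in\mathcal A}c_i^2B_i\quad\text{whenever all }c_i\ge1.\tag{7}$$

If some $\Delta_i$ in $\mathcal A$ is positive, let $\tau^*=\tau^*_{\mathcal A}$ be the unique positive solution of

$$\sum_{i\in\mathcal A}B_iH\Big(\frac{\Delta_i}{\tau^*B_i}\Big)=\sum_{i\in\mathcal A}B_i.\tag{8}$$

Thus $1/\tau^*$ is the largest common rate in $\mathcal R_{\mathcal A}$. Put $c_i^*=\max\{1,\Delta_i/(2\tau^*B_i)\}$ and $\rho_i=c_i^*\Delta_i/\sum_{k\in\mathcal A}c_k^*\Delta_k$.

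**Theorem 1:** Every admissible controller satisfies the following in each area $\mathcal A$.

(a) For every $t>0$, the vector $(|q_i(t)|/t)_{i\in\mathcal A}$ lies in $\mathcal R_{\mathcal A}$.

(b) If some $\Delta_i$ in $\mathcal A$ is positive, the tie-line error $e=\sum_{i\in\mathcal A}\rho_ie_i$ caused by the unit load step with pattern $\rho$ obeys

$$e(t)\ge1-\frac t{\tau^*}\quad(t\ge0),\qquad\int_0^\infty e(t)^2\,dt\ge\frac{\pi^2}{24}\,\tau^*.$$

*Proof:* By (R2) and rationality, $e_i$ decays exponentially. Its cosine transform is

$$\varphi_i(\nu)=\int_0^\infty e_i(t)\cos\nu t\,dt=\frac1\nu\,1_{\mathcal A}^TG\,1_{\{i\}},$$

where $G$ is the entrywise imaginary part of $S(\mathrm j\nu)$. We first show that, whenever all $c_i\ge1$,

$$\nu^2\sum_{i\in\mathcal A}c_i\Delta_i|\varphi_i(\nu)|\le\sum_{i\in\mathcal A}c_i^2B_i.\tag{9}$$

Fix $\nu>0$ away from the poles of $S$ and $Y_0$. Define vectors $y,v,\delta$ that vanish outside $\mathcal A$ by

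$$y_i=c_i\Delta_i\operatorname{sgn}\varphi_i(\nu),\qquad v_i=\pm c_i\ \text{ with }v_i(Gy)_i\ge0,\qquad\delta_i=y_i/v_i .$$

Then $|\delta_i|\le\Delta_i$ and $\operatorname{diag}(\delta)v=y$. Lemma 1, (4) and (R3) give

$$0\le\operatorname{Re}v^TY_0(\mathrm j\nu)v-\nu\,v^TGy\le\sum_{i\in\mathcal A}c_i^2B_i-\nu\,v^TGy .$$

On the other hand,

$$v^TGy=\sum_{i\in\mathcal A}c_i|(Gy)_i|\ge1_{\mathcal A}^TGy=\nu\sum_{i\in\mathcal A}c_i\Delta_i|\varphi_i(\nu)|.$$

This proves (9), which extends to all $\nu>0$ by continuity.

(a) The function $\varphi_i$ is even, rational and strictly proper, with no real poles, so it is integrable. Fourier inversion and $e_i(0)=1$ give

$$\int_0^\infty\varphi_i\,d\nu=\frac\pi2,\qquad q_i(t)=\frac2\pi\int_0^\infty\varphi_i(\nu)(1-\cos\nu t)\,d\nu .$$

Since $\int_0^\infty\nu^{-2}(1-\cos\nu t)\,d\nu=\pi t/2$, inequality (9) yields

$$\sum_{i\in\mathcal A}c_i\Delta_i|q_i(t)|\le t\sum_{i\in\mathcal A}c_i^2B_i.\tag{10}$$

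By (7), this is the claim.

(b) Equation (8) says that $\sum c_i^*\Delta_i=\tau^*\sum c_i^{*2}B_i$. So (10) with $c=c^*$ gives the first bound. Likewise, (9) shows that $\varphi=\sum\rho_i\varphi_i$ satisfies $\varphi(\nu)\le1/(\tau^*\nu^2)$.

Put $\nu_0=4/(\pi\tau^*)$ and $\varphi^\circ(\nu)=\min\{\nu_0^{-2},\nu^{-2}\}/\tau^*$. With integrals over $(0,\infty)$, we have $\int\varphi^\circ=\pi/2=\int\varphi$ and $\int(\varphi^\circ)^2=\pi^3\tau^*/48$. Therefore

$$\int\varphi^2-\int(\varphi^\circ)^2\ge2\int\varphi^\circ(\varphi-\varphi^\circ)=2\int\big(\varphi^\circ-\varphi^\circ(0)\big)(\varphi-\varphi^\circ)\ge0.$$

In the last integral, the first factor vanishes for $\nu\le\nu_0$, and both factors are nonpositive for $\nu>\nu_0$. Plancherel's identity $\int e^2dt=\frac2\pi\int\varphi^2d\nu$ completes the proof. ∎

*Remark 3:* If $\Delta_i\le2\tau^*B_i$ throughout the area, then $\tau^*=\sum\Delta_i/\sum B_i$. This is the value for the area lumped into one machine. Otherwise, lumping is too optimistic. For one generator with error bound $\Delta$ and $N\ge1$ load buses, all with damping level $B_0$, equation (8) gives

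$$\tau^*=\frac{\Delta}{2B_0\sqrt N},$$

whereas lumping gives $\Delta/((N+1)B_0)$. Load-side participation thus raises the possible speed only as $\sqrt N$.

### B. Distributed Control Algorithm

Choose rates $\beta_i>0$ that satisfy (6) strictly in every area. The next lemma supplies the participation factors.

**Lemma 2:** There are $a_i>0$ and $\mu\in(0,1)$ such that, in each area, $\sum_{i\in\mathcal A}a_i=1$ and

$$\Big(\sum_{i\in\mathcal A}a_i\xi_i\Big)\Big(\sum_{i\in\mathcal A}\beta_i\Delta_i\xi_i\Big)\le(1-\mu)\sum_{i\in\mathcal A}B_i\xi_i^2\qquad\text{for all }\xi\in\mathbb R^{\mathcal A}.$$

*Proof:* Fix an area. Put $x_i=\beta_i\Delta_i/B_i$ and $c_i=\max\{1,x_i/2\}$. By (6), some $x_i<2$. So the numbers $B_i(2c_i-x_i)=B_i(2-x_i)_+$ have a positive sum $A_0$. Divide them by $A_0$ to get a probability vector $a^0$. It is supported where $c_i=1$, so $c^Ta^0=1$.

If $\xi^Ta^0=1$, then

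$$\begin{aligned}\sum B_i(x_i\xi_i-\xi_i^2)&=\sum B_i(x_ic_i-c_i^2)-A_0(\xi-c)^Ta^0-\sum B_i(\xi_i-c_i)^2\\&\le\sum B_i\big(H(x_i)-1\big)<0.\end{aligned}$$

By homogeneity, the form $(\xi^Ta^0)\sum B_ix_i\xi_i-\sum B_i\xi_i^2$ is negative when $\xi^Ta^0\ne0$. It is also negative when $\xi^Ta^0=0$ and $\xi\neq0$. Hence it is negative definite, and it stays so when $a^0$ is replaced by a nearby positive probability vector $a$. A small enough $\mu$ serves all areas. ∎

Give each area any connected, undirected, positively weighted communication graph, and let $L$ be the Laplacian of their disjoint union. Its range $\mathcal Z$ consists of the vectors with zero sum on each area. Let $\Lambda=\operatorname{diag}(a_i)$. Let $J_i=P_{\mathcal A}$ at one bus of each area and $J_i=0$ elsewhere. With parameters $\varepsilon,\eta,\kappa>0$, the controller is

$$\begin{aligned}
\dot\zeta&=u-p-D\omega+J-y,& y&=\operatorname{diag}(\beta)(\zeta-\hat M\omega),\\
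\varepsilon\dot g&=y-g,&\dot m&=\eta(g-m),\\
\dot z&=\kappa L\Lambda^{-1}u^{\rm f},&u^{\rm f}&=g-m-z,\\
\dot\psi&=L\nabla F(u^{\rm e}),&u^{\rm e}&=m-\psi,\\
\varepsilon\dot u&=-u+u^{\rm f}+u^{\rm e}-(B-D)\omega .
\end{aligned}\tag{11}$$

Here $F=\sum F_i$. The states $z,\psi$ start at zero and so remain in $\mathcal Z$. A generator realizes the last equation with $P_{c_i}=u_i+\omega_i/R_i+T_i\dot u_i$, taking $\dot u_i$ from (11).

The first line estimates the local load. Its substitution for avoiding $\dot\omega$ is the one used in [1], [5]. The fast part of the estimate is shared in the proportions $a_i$, which are chosen for robustness. The slow part is shared economically by a Laplacian-gradient flow, as in [13]. Each bus sends two scalars, $u_i^{\rm f}/a_i$ and $F_i'(u_i^{\rm e})$, to its neighbours in the same area.

### C. Optimality, Stability and Sharpness

**Theorem 2:** Suppose Assumptions 1 and 2 hold and the rates $\beta_i>0$ satisfy (6) strictly in every area. For each $\varepsilon>0$, all sufficiently large $\kappa$ and all sufficiently small $\eta$, the following hold.

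(a) For every $r$, every $\delta$ and every feasible network, the nonlinear system (1), (11) has a locally asymptotically stable equilibrium with $\omega=0$ and $u=u^*$. Angles are taken modulo a common shift.

(b) The controller is admissible, and $q_i$ has the Laplace transform $\dfrac{\beta_i}{s(s+\beta_i)(1+\varepsilon s)^2}$.

The thresholds for $\kappa$ and $\eta$ do not depend on $r$, $\delta$ or the physical network.

*Proof:* Put $\chi=\zeta-M\omega$. By (1),

$$\dot\chi=r+J-y,\qquad y_i=\beta_i(\chi_i+\delta_i\omega_i).\tag{12}$$

An equilibrium is given by

$$\theta=\theta^*,\quad\omega=0,\quad y=g=m=r+J,\quad z=0,\quad u=u^{\rm e}=u^*,\quad\psi=r+J-u^*.$$

Indeed, $\psi\in\mathcal Z$ by the constraints of (2), and $L\nabla F(u^*)=0$ by optimality.

*Step 1: the linear part.* Regard $X=(\tilde\chi,\tilde g,\tilde m,z,\tilde u)$ as the state of a linear system with inputs $\omega$ and $\tilde u^{\rm e}$. The matrix $L\Lambda^{-1}$ is similar to the positive semidefinite matrix $\Lambda^{-1/2}L\Lambda^{-1/2}$, and its eigenvalues on $\mathcal Z$ are positive. So the state matrix, which is block triangular, is Hurwitz.

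The spectral projector of $L\Lambda^{-1}$ at zero is the block diagonal matrix $W$ with one block $(a_i)_{i\in\mathcal A}1^T$ per area. Hence

$$s(sI+\kappa L\Lambda^{-1})^{-1}=W+E(s),\qquad\|E(\mathrm j\nu)\|\le C|\nu|/\kappa,$$

where $C$ depends only on $L$ and $\Lambda$. The transfer relations are

$$\tilde g_i=\frac{\beta_i\delta_i\,s\,\omega_i}{(s+\beta_i)(1+\varepsilon s)},\qquad\tilde m=\frac{\eta\,\tilde g}{s+\eta},\qquad u^{\rm f}=(W+E)\frac{s\,\tilde g}{s+\eta}.$$

Let $s=\mathrm j\nu$ and

$$\mathcal D=D+\frac{B-D}{1+\varepsilon^2\nu^2}.$$

Then $D\preceq\mathcal D\preceq B$ and $\mathcal D\succeq B/(1+\varepsilon^2\nu^2)$. The last line of (11) gives

$$\operatorname{Re}\,\omega^\dagger(\tilde u-D\omega)=-\omega^\dagger\mathcal D\omega+\operatorname{Re}\frac{\omega^\dagger(u^{\rm f}+\tilde u^{\rm e})}{1+\varepsilon s}.$$

By Lemma 2 with $\xi_i=|\omega_i|$, the contribution of $W$ to the last term is at most

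$$\frac1{1+\varepsilon^2\nu^2}\sum_{\mathcal A}\Big(\sum_{i\in\mathcal A}a_i|\omega_i|\Big)\Big(\sum_{i\in\mathcal A}\beta_i\Delta_i|\omega_i|\Big)\le(1-\mu)\,\omega^\dagger\mathcal D\omega .$$

The contribution of $E$ is at most $C\max_i(\beta_i\Delta_i)\|\omega\|^2/(2\kappa\varepsilon)$. Put $d=\mu\min_iD_i$, and take $\kappa$ so large that this is at most $d\|\omega\|^2/4$.

Also, $\|\tilde m\|\le\eta\max_i\Delta_i\,\|\omega\|$. Put $\Gamma=\ell_2/\ell_1$ and take $\eta$ with $\eta\Gamma\max_i\Delta_i\le d/2$. Then the quadratic form

$$\sigma=\operatorname{Re}\,\omega^\dagger(\tilde u-D\omega)+\frac1d\big(\Gamma^2\|\tilde m\|^2-\|\tilde u^{\rm e}\|^2\big)$$

satisfies, at every frequency including infinity,

$$\sigma\le-\frac d2\|\omega\|^2+\|\omega\|\|\tilde u^{\rm e}\|-\frac1d\|\tilde u^{\rm e}\|^2 .$$

The right side is negative for nonzero inputs.

We use the strict Kalman–Yakubovich–Popov lemma [14]. For a Hurwitz system, controllable or not, it states that such strict negativity at all $\nu\in\mathbb R\cup\{\infty\}$ gives a symmetric $P$ for which $\frac d{dt}X^TPX+\sigma$ is a negative definite form in the state and inputs. Thus, for some $\epsilon_0>0$,

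$$\frac d{dt}X^TPX+\sigma\le-\epsilon_0\big(\|X\|^2+\|\omega\|^2+\|\tilde u^{\rm e}\|^2\big).\tag{13}$$

With zero inputs, $\sigma\ge0$. So (13) is a Lyapunov inequality for a Hurwitz matrix, and $P\succ0$.

*Step 2: the nonlinear parts.* Let $V_{\rm e}=\frac12\tilde\psi^TL^+\tilde\psi$, where $L^+$ is the pseudoinverse. Since $\tilde\psi=\tilde m-\tilde u^{\rm e}\in\mathcal Z$, Assumption 1 gives

$$\begin{aligned}\dot V_{\rm e}&=(\tilde m-\tilde u^{\rm e})^T\big(\nabla F(u^{\rm e})-\nabla F(u^*)\big)\\&\le\ell_2\|\tilde m\|\|\tilde u^{\rm e}\|-\ell_1\|\tilde u^{\rm e}\|^2\le\frac{\ell_1}2\big(\Gamma^2\|\tilde m\|^2-\|\tilde u^{\rm e}\|^2\big).\end{aligned}$$

For the network, including its condensers, take the energy function of [6]:

$$V_{\rm p}=\frac12\sum_iM_i\omega_i^2+\sum_{\text{lines}}b_{ik}\int_{\theta_i^*-\theta_k^*}^{\theta_i-\theta_k}\big(\sin\xi-\sin(\theta_i^*-\theta_k^*)\big)\,d\xi .$$

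It satisfies $\dot V_{\rm p}=\omega^T(\tilde u-D\omega)-\sum_{i\notin\mathcal N}D_i\omega_i^2$. By feasibility, the function

$$V=V_{\rm p}+X^TPX+\frac{2}{d\,\ell_1}V_{\rm e}$$

is positive definite near the equilibrium. By (13),

$$\dot V\le-\epsilon_0\big(\|X\|^2+\|\omega\|^2+\|\tilde u^{\rm e}\|^2\big)-\sum_{i\notin\mathcal N}D_i\omega_i^2 .$$

Along a solution with $\dot V\equiv0$, the variables $X$, $\tilde\psi$ and all frequencies vanish. Then (1) gives $p_i=p_i^*$ at all nodes. The potential energy is strictly convex near $\theta^*$ modulo a shift, so $\theta=\theta^*$. LaSalle's principle proves (a), and (R1) follows.

*Step 3: response.* With $\omega=0$, (12) gives $\tilde y_i=\beta_i\tilde r_i/(s+\beta_i)$. Since $z,\psi\in\mathcal Z$, we have $1_{\mathcal A}^T(u^{\rm f}+u^{\rm e})=1_{\mathcal A}^Tg$. This yields the stated transform and (R2). With $\delta=0$, the estimate $y$ does not respond to $\omega$. Hence $Y_0=\hat Ms+D+(B-D)/(1+\varepsilon s)$ and $\operatorname{He}Y_0=\mathcal D\preceq B$, which is (R3). ∎

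Let $\mathcal E_{\mathcal A}$ be the infimum of $\max_{i\in\mathcal A}\int_0^\infty e_i^2\,dt$ over all admissible controllers.

**Theorem 3:** Suppose Assumptions 1 and 2 hold, and let $\mathcal A$ be an area in which some $\Delta_i>0$.

(a) The closure of the set of vectors $(|q_i(t)|/t)_{i\in\mathcal A}$, taken over all admissible controllers and all $t>0$, equals $\mathcal R_{\mathcal A}$.

(b) $\pi^2\tau^*/24\le\mathcal E_{\mathcal A}\le\tau^*/2$.

(c) If $\mathcal A$ is a single generator bus $i$, then $\mathcal E_{\mathcal A}=\dfrac{\pi^2}{24}\dfrac{\Delta_i}{B_i}$.

*Proof:* As $\varepsilon\to0$ in Theorem 2, $e_i$ tends to $e^{-\beta_it}$, both pointwise and in $L^2$. Also, $(1-e^{-\beta_it})/t\to\beta_i$ as $t\to0$. Positive vectors satisfying (6) strictly are dense in $\mathcal R_{\mathcal A}$. Together with Theorem 1(a), this proves (a).

The lower bound in (b) follows from Theorem 1(b) and the convexity of the $L^2$ norm. For the upper bound, let all $\beta_i$ in $\mathcal A$ increase to $1/\tau^*$.

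For (c), drop the index $i$, so that $\tau^*=\Delta/B$. Fix $\tau>\tau^*$, put $\nu_0=4/(\pi\tau)$ and $x=\nu^2/\nu_0^2$, and define

$$\varphi_N(\nu)=\frac{\lambda_N}{\tau\nu_0^2}\cdot\frac{1+x+\dots+x^{N-1}}{1+x+\dots+x^N}.$$

The constant $\lambda_N$ is chosen so that $\int_0^\infty\varphi_N=\pi/2$. The last fraction increases to $\min\{1,1/x\}$ as $N\to\infty$. Hence $\lambda_N\to1$ and $\frac2\pi\int_0^\infty\varphi_N^2\to\pi^2\tau/24$. Take $N$ large enough that $\lambda_N/\tau<1/\tau^*$.

By partial fractions, $\varphi_N(\nu)=\operatorname{Re}\hat e(\mathrm j\nu)$ for a stable, strictly proper, real rational $\hat e$. The normalization gives $e(0)=1$. So $Q=1-s\hat e$ is stable and strictly proper, with $Q(0)=1$ and

$$0\le\operatorname{Re}\big[\mathrm j\nu Q(\mathrm j\nu)\big]=\nu^2\varphi_N(\nu)\le\lambda_N/\tau .$$

Keep (11) in the other areas. In this area use

$$(1+\varepsilon s)u=Q(s)\big[u-p+J-(\hat Ms+D)\omega\big]-(B-D)\omega .$$

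Since $sQ$ is proper, this has the form (3). With the change of variables used for (12), applied to a minimal realization of $Q$, it becomes a Hurwitz system with

$$\tilde u=\frac{\delta sQ-(B-D)}{1+\varepsilon s}\,\omega .$$

The function $\nu\operatorname{Im}[\mathrm j\nu Q]$ is bounded, because $sQ$ is real, proper and stable. So, for some $\mu>0$ and all small $\varepsilon$,

$$\Big|\delta\operatorname{Re}\frac{\mathrm j\nu Q}{1+\mathrm j\varepsilon\nu}\Big|\le\Delta\,\frac{\lambda_N/\tau+\varepsilon\,\big|\nu\operatorname{Im}[\mathrm j\nu Q]\big|}{1+\varepsilon^2\nu^2}\le(1-\mu)\mathcal D .$$

Thus $\operatorname{Re}\,\bar\omega(\tilde u-D\omega)\le-\mu D|\omega|^2$ at all frequencies. The Kalman–Yakubovich–Popov and LaSalle arguments of Theorem 2 give (R1), and (R3) holds as before.

The tie-line error has the transform $(\hat e+\varepsilon)/(1+\varepsilon s)$. It therefore satisfies (R2) and tends to $e$ in $L^2$ as $\varepsilon\to0$. Letting $\varepsilon\to0$, then $N\to\infty$, and then $\tau\downarrow\tau^*$ proves (c). ∎

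*Remark 4:* When all $\Delta_i=0$, Theorem 2 allows arbitrarily large rates. The limit is therefore caused by the inertia uncertainty, and (R1)–(R3) impose none without it.

*Remark 5:* Controller (11) serves to establish sharpness. It uses the damping coefficients, area-wide data at the design stage, fast communication and unconstrained actuators. It does not reproduce the damping robustness of [1]. Theorem 1 does not cover time-varying or nonsmooth controllers, or adaptive ones whose equilibrium depends on the true inertia. Its proof needs condensers, and we do not claim the same region when they are excluded.

## IV. Case Studies

*An unstable instance of the controller of [1].* Take two areas, each consisting of one copy of generator 10 of [1], with no loads and zero schedules. Its data are $M=16.8$, $D=1.1$, $T=0.33$, $R=0.05$ and cost curvature $3$. As in the simulation in [1], use the gains $\alpha=1$, $K=1.2$ and the estimate $\hat M=12$. The stability condition of [1, Theorem 2] holds, since its constant $\varrho_i=3/440$ is less than $1/\alpha$.

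Join the buses by a line with coefficient $820$ and a communication link of weight $3.55$. With $\varsigma=\lambda+\hat M\omega$, the antisymmetric part of the closed loop [1, (8)] linearizes to

$$\begin{aligned}
&\dot\theta=\omega,\qquad16.8\,\dot\omega=-1.1\omega+P_m-1640\,\theta,\\
&0.33\,\dot P_m=-20\omega-P_m+P_c,\qquad\dot P_c=P_m-4P_c-\varsigma,\\
&\dot\varsigma=0.1\omega-4.8\,\dot\omega-0.05P_c-0.35\varsigma-7.1\phi,\\
&\dot\phi=7.1(\varsigma-\gamma),\qquad\dot\gamma=7.1\phi .
\end{aligned}$$

Put $A(s)=s^2+50.41$ and $U(s)=(s+0.35)A+50.41s$. Up to a constant factor, the characteristic polynomial is

$$\begin{aligned}\Phi(s)={}&(16.8s^2+1.1s+1640)\big[(0.33s^2+2.32s+3)U-0.05(0.33s+1)A\big]\\&+20s(s+4)U-s(4.8s+0.9)A .\end{aligned}$$

Direct evaluation, rounded to integers, gives

$$\Phi(10\mathrm j)\approx-1922-557\mathrm j,\qquad\Phi'(10\mathrm j)\approx429180+205942\mathrm j .$$

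These values lie in opposite open quadrants, so $\operatorname{Re}(\Phi'/\Phi)<0$ at $10\mathrm j$. But $\Phi'/\Phi=\sum_k(s-s_k)^{-1}$, where the $s_k$ are the roots of $\Phi$. Hence some root has positive real part, and the closed loop is unstable. The robustness seen in the simulation of [1] therefore depends on the network.

*Size of the limit.* Consider an area with 10 generators and 29 load buses, and let $\Delta_i=4.8$ at each generator. This is the largest error in the case study of [1].

- If $B_i=1$ at all buses, about the physical damping used there, then $\tau^*=4.8/(2\sqrt{2.9})\approx1.41$ s.
- If the full droop gain is counted, so that $B_i=21$ at generators, then $\tau^*=48/239\approx0.20$ s.

The limit is thus far below the time scale of conventional AGC, but it lies in the range of fast load-side control.

## V. Conclusion

For smooth time-invariant controllers with actuator lag that must be stable on all lossless networks with condensers, inertia uncertainty acts as a ramp limit on restoring the tie-line schedules. At a given damping level, the attainable small-signal rates form exactly the region (6). With known damping, a distributed controller approaches every point of this region while dispatching optimally. Inertia errors can therefore be tolerated, and the price in speed is set by the time constant (8). The exact squared-error constant for general multi-bus areas remains open within the interval $[\pi^2/24,\,1/2]$.

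## References

[1] L. Yang, T. Liu, Z. Tang, and D. J. Hill, "Distributed optimal generation and load-side control for frequency regulation in power systems," arXiv:2002.07332, 2020.

[2] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[3] X. Chen, C. Zhao, and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892, 2018.

[4] M. Li, J. Watson, and I. Lestas, "Distributed optimal secondary frequency control in power networks with delay independent stability," arXiv:2208.09687, 2022.

[5] K. Xi, J. L. A. Dubbeldam, H. X. Lin, and J. H. van Schuppen, "Power-imbalance allocation control of power systems: Secondary frequency control," arXiv:1703.02855, 2017.

[6] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, vol. PAS-100, no. 1, 1981.

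[7] J. W. Simpson-Porco, "A dynamic stability and performance analysis of automatic generation control," arXiv:2007.01832, 2020.

[8] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[9] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, no. 1, 1988.

[11] E. Sariyildiz and K. Ohnishi, "Stability and robustness of disturbance observer based motion control systems," arXiv:1912.05046, 2019.

[12] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, 1950.

[13] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 3, 2015.

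[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, no. 1, 1996.
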